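\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}

\title{Algorithms and a Threshold for 2-Person Stable\\ Roommate Assignment under Random Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a roommate market, $2n$ agents share $n$ double rooms, and each agent adds her value for her room to her value for her roommate. An assignment is $2$-person stable (2PS) if no two agents both gain by swapping places. Such an assignment need not exist, and deciding whether it does is NP-complete. We show that under independent random valuations, preferences over rooms make stability typical. If all values are i.i.d.\ from an arbitrary distribution on $[0,\infty)$, a randomized polynomial-time algorithm that does not know the distribution finds a 2PS assignment with high probability. Next, for roommate values uniform on $[0,1]$ and room values uniform on $[0,\lambda]$, we determine up to a constant factor how much the rooms must matter. For $\lambda\ge C/\sqrt n$, a polynomial-time algorithm finds with high probability an assignment that is 2PS even when side payments are allowed. For $\lambda\le c/\sqrt n$, with high probability every assignment has $\Omega(n)$ blocking pairs. Finally, in the uniform model with any fixed $\lambda>0$, with high probability some assignment is both 2PS and Pareto optimal.
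\end{abstract}

\section{Introduction}
A housing office has to place $2n$ people in $n$ double rooms. Since every bed is taken, a dissatisfied resident can move only by trading places with somebody else. The office should therefore look for an assignment in which no two residents want to trade. When people care only about their roommates, this is the exchange stability of Alcalde~\cite{Alcalde}. Chan et al.~\cite{Chan} added values for the rooms and called the resulting notion $2$-person stability (2PS).

In the worst case this goal is out of reach. A 2PS assignment may fail to exist, and the existence problem is NP-complete~\cite{CM,Chan}. Leng and Roy~\cite{LR} adapted serial dictatorship and top trading cycles to the model. They obtain the weaker $4$-person stability (4PS), under which a swap must also benefit the two roommates who stay, but their algorithms can leave quadratically many 2PS blocking pairs. For 2PS itself they look for tractable preference structures, and they find one in symmetric binary valuations.

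These results do not say whether instability is the exception or the rule. Serial dictatorship suggests the rule. It never reads the values of the $n$ agents who are chosen as roommates. With i.i.d.\ continuous values, any two of these agents therefore block with probability $1/4$. We show that a 2PS assignment nevertheless exists in almost all such instances, and that the rooms are the reason.

\subsection{Our Contribution}
We draw all roommate values independently from a distribution $F$ on $[0,\infty)$. Each room value is $\lambda$ times an independent draw from $F$. No symmetry between agents' values for each other is assumed. Our results hold with probability tending to one as $n\to\infty$, and Table~\ref{tab:sum} summarizes them.

First, for \emph{every} $F$ and every $\lambda\ge1$, a 2PS assignment exists and can be found in randomized polynomial time without knowledge of $F$. The distribution may depend on $n$, have atoms, or have heavy tails. In particular, the result covers asymmetric binary valuations of any density.

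Second, for uniform $F$ we show that the threshold for 2PS is $\lambda=\Theta(n^{-1/2})$, with no logarithmic gap. Below $c/\sqrt n$, every assignment has linearly many blocking pairs. Above $C/\sqrt n$, we find in polynomial time an assignment that is stable even if the swapping agents may pay each other, and that gives every agent a $1-o(1)$ fraction of the largest possible utility. Thus a vanishingly small interest in rooms is enough for exact stability. The assignment remains stable if arbitrary common qualities are added to the rooms and the roommates.

Third, for uniform $F$ and fixed $\lambda>0$, we find in polynomial time a 2PS assignment all of whose Pareto improvements are also 2PS. Hence some assignment is both 2PS and Pareto optimal (PO). We do not claim to find this last assignment in polynomial time, nor that our algorithms are strategy-proof.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
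\hline
\textbf{Distribution} & \textbf{Room weight} & \textbf{With high probability} & \textbf{Result}\\
\hline
Arbitrary & $\lambda\ge1$ & 2PS in polynomial time & Th.~\ref{thm:general}\\
Uniform & $\lambda\ge C/\sqrt n$ & 2PS with transfers in polynomial time & Th.~\ref{thm:upper}\\
Uniform & $\lambda\le c/\sqrt n$ & $\Omega(n)$ blocking pairs in every assignment & Th.~\ref{thm:lower}\\
Uniform & fixed $\lambda>0$ & some assignment is 2PS and PO & Th.~\ref{thm:PO}\\
\hline
\end{tabular}
\caption{Results for independent valuations. Here $c$ and $C$ are positive absolute constants.}
\label{tab:sum}
\end{table}

\subsection{Further Related Works}
The closest probabilistic work is by Pittel~\cite{Pittel}, who studies exchange stability without rooms, which is our case $\lambda=0$. He shows that the expected number of exchange-stable roommate matchings tends to $e^{1/2}$, while the standard deviation is exponential. Our lower bound starts from his conditioning on the values of matched partners. For the classical notion of stability, Chin and Michelen~\cite{ChinM} prove that a random roommates instance typically has no solution. Bullinger and Kraiczy~\cite{BK} study single-agent deviations in random hedonic games.

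Existence results for swap stability under symmetric values rest on potential functions~\cite{BB,BMM,LR}, which are not available for independent values. Stability under transferable utility was considered in that setting by Bil\`o et al.~\cite{BMM}. Hosseini et al.~\cite{HNR} study welfare and strategy-proofness with rooms and roommates.

We borrow several ideas. Letting every vertex pick a constant number of its cheapest edges is due to Walkup~\cite{W79,W80}. Keeping a perfect matching while a few edges are deleted at each vertex is an instance of local resilience~\cite{SV}. We also use a theorem of Frieze and Sorkin~\cite{FS} on random assignments, stated below.

\section{Model}
We follow the notation of~\cite{LR}. There is a set $N$ of $2n$ agents and a set $R$ of $n$ rooms. An \emph{assignment} consists of $n$ disjoint triples $(i,i',r)$, each made of two agents and a room. The \emph{position} of $i$ in this triple is $(i',r)$, and her utility is $h_i(i')+v_i(r)$. Two agents in different rooms \emph{swap} by taking each other's positions.

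\smallskip\noindent\textbf{Stability.}
Two agents form a \emph{blocking pair} if swapping strictly increases the utility of both. An assignment without a blocking pair is \emph{2PS}. It is \emph{2PS with transfers} if no swap strictly increases the sum of the utilities of the two swapping agents. This implies 2PS, which in turn implies 4PS.

\smallskip\noindent\textbf{Pareto Optimality.}
An assignment is \emph{PO} if no assignment makes some agent better off and no agent worse off.

\smallskip\noindent\textbf{Random Instances.}
In an \emph{$(F,\lambda)$-instance}, each $h_i(j)$ is a draw from $F$, each $v_i(r)$ is $\lambda$ times a draw from $F$, and all draws are independent. The instance is \emph{uniform} if $F$ is uniform on $[0,1]$.

Our algorithms work with \emph{scores} $a_{ij}$ and $b_{ir}$, which are independent and uniform on $[0,1]$. Low scores are good. In a uniform instance we take
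\[
h_i(j)=1-a_{ij},\qquad v_i(r)=\lambda(1-b_{ir}),
\]
and call $a_{ij}+\lambda b_{ir}$ the \emph{loss} of $i$ in position $(j,r)$. If a swap would move $i$ to position $(j,r)$, her \emph{view} of the swap is the point $(a_{ij},b_{ir})$.

Logarithms are natural, $n$ is large, and
\[
p=(\log n)^2/n .
\]
We write \emph{whp} for ``with probability $1-o(1)$''. The error term is uniform over the stated range of $F$ and $\lambda$, except in Section~\ref{sec:PO}, where $\lambda$ is fixed. Algorithms know $\lambda$, and running times count operations on real numbers.

\subsection{Structural Properties}
Stability with transfers is unaffected by qualities on which everybody agrees.

\begin{proposition}\label{prop:quality}
Let $q:N\cup R\to[0,\infty)$ be arbitrary. An assignment that is 2PS with transfers remains so under the values $h_i(j)+q(j)$ and $v_i(r)+q(r)$.
\end{proposition}
\begin{proof}
The two swapping agents together have the same two roommates and the same two rooms before and after the swap. So the terms involving $q$ cancel in their total gain.
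\end{proof}

\begin{observation}\label{obs:hall}
Suppose a bipartite graph with $n$ vertices on each side has no perfect matching. Then for some $1\le s\le(n+1)/2$ there is a set $S$ of $s$ vertices on one side whose neighbors all lie in a set $T$ of $s-1$ vertices on the other side.
\end{observation}
\begin{proof}
Hall's theorem gives sets on opposite sides, of total size $n+1$, with no edge between them. Let $S$ be the smaller set, and let $T$ be the complement of the larger one in its side.
\end{proof}

We call $(S,T)$ an \emph{obstruction of size $s$}. There are at most $2n^{2s}$ possible ones, and each requires at least $sn/2$ specified pairs to be non-edges. We also use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:bin} If $X$ is binomial with mean $\mu$, then $\Pr[X\le z]\le2^z\,\E\,2^{-X}\le 2^ze^{-\mu/2}$.
\item\label{f:harris} (Harris~\cite{Harris}.) Let $X$ have independent coordinates. If $f$ and $g$ are bounded, $f$ is nondecreasing and $g$ is nonincreasing, then $\E[f(X)g(X)]\le\E f(X)\,\E g(X)$.
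\item\label{f:fs} (Frieze and Sorkin~\cite{FS}.) In $K_{n,n}$ with independent uniform $[0,1]$ costs, the largest cost in the minimum-cost perfect matching has expectation $O(\log n/n)$. So whp it is at most $p$.
\end{enumerate}

\noindent\textbf{Organization of the paper.}
Section~\ref{sec:RF} treats arbitrary distributions, and also uniform instances with $\lambda\ge n^{-1/4}$. Section~\ref{sec:PF} reaches down to $\lambda=C/\sqrt n$, and Section~\ref{sec:lower} gives the matching lower bound. Section~\ref{sec:PO} concerns Pareto optimality. Two counting lemmas are proved in the appendix.

\section{Rooms First (RF)}\label{sec:RF}
Our first algorithm gives each room one occupant and then adds the other agents by a bipartite matching. Before matching, it deletes enough edges to rule out every dangerous swap. The next lemma, proved in Appendix~\ref{app:RF}, says when such deletions are affordable.

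\begin{lemma}\label{lem:prune}
Let $A$ and $B$ be disjoint sets of size $n$. Suppose the unordered pairs in $A\cup B$ carry independent random labels, and that the following hold.
\begin{enumerate}[label=(\roman*)]
\item The label of a pair in $A\times B$ determines whether it is an \emph{edge}. This has probability $p$.
\item The label of any pair determines whether it is \emph{marked}. This has probability at most $4n^{-1/20}$.
\item For disjoint $e,f\in A\times B$, the labels of the four pairs between $e$ and $f$ determine whether \emph{$e$ clashes with $f$}. This has probability at most $4n^{-1.1}$, and it implies that each end of $e$ forms a marked pair with some end of $f$.
\end{enumerate}
Simultaneously delete all edges that clash with some edge. Then whp a perfect matching remains.
\end{lemma}

\subsection{RF Algorithm}
The parameters are numbers $\alpha,\theta\in(0,1]$ and a downward closed set $D\subseteq[0,1]^2$. We require
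\begin{equation}\label{eq:param}
\alpha^2\theta=p,\qquad \alpha\le n^{-1/20},\qquad \operatorname{area}(D)\le n^{-0.55}.
\end{equation}
In our applications, $D$ is a polygon containing every view that could tempt an agent.
\begin{enumerate}
\item \textbf{First occupants.} Split $N$ into fixed halves $A$ and $B$. Find the bijection $\sigma:A\to R$ minimizing $\sum_{i\in A} b_{i\sigma(i)}$. A pair $(i,i')\in A\times B$ now stands for the triple $(i,i',\sigma(i))$.
\item \textbf{Edges and marks.} The pair $(i,i')\in A\times B$ is an edge if $a_{ii'},a_{i'i}\le\alpha$ and $b_{i'\sigma(i)}\le\theta$. The label of any pair $\{x,y\}$ of agents consists of $a_{xy}$ and $a_{yx}$, together with $b_{x\sigma(y)}$ if $y\in A$ and $b_{y\sigma(x)}$ if $x\in A$. The pair is marked if some score in its label is at most $n^{-1/20}$.
\item \textbf{Pruning.} For disjoint $e,f\in A\times B$, a swap between an agent of $e$ and an agent of $f$ is a \emph{threat} if both views lie in $D$. When both agents are in $A$, we also require that one of the views has first coordinate at most $\alpha$. Say that $e$ clashes with $f$ if there is a threat between them and each end of $e$ forms a marked pair with some end of $f$. Delete all edges that clash with some edge.
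\item \textbf{Second occupants.} Return the triples of a perfect matching of the remaining edges.
\end{enumerate}

\begin{lemma}\label{lem:RF}
Under \eqref{eq:param}, whp RF returns an assignment with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every agent has roommate score at most $\alpha$ and room score at most $\theta$.
\item If both views of a swap lie in $D$, then the swap increases the roommate scores of both swapping agents and does not decrease the sum of their room scores.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that Steps 2--4 are run with a fixed bijection $\pi$ in place of $\sigma$. The labels are then independent. The two views of a swap consist of four different scores, so a threat between $e$ and $f$ has probability at most $4\operatorname{area}(D)^2$. Lemma~\ref{lem:prune} applies, and the event $\mathcal B_\pi$ that Step 4 fails has probability $o(1)$.

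To pass to $\sigma$, let $X=(b_{i\pi(j)})_{i\ne j\in A}$. Raising entries of $X$ preserves the optimality of $\pi$, so $\Pr[\sigma=\pi\mid X]$ is nondecreasing. It also leaves the edges unchanged and can only remove threats and marks, so $\Pr[\mathcal B_\pi\mid X]$ is nonincreasing. Given $X$, the first event depends only on the scores $b_{i\pi(i)}$, and the second does not depend on them. By \ref{f:harris},
\[
\Pr[\sigma=\pi\text{ and }\mathcal B_\pi]\le\Pr[\sigma=\pi]\Pr[\mathcal B_\pi].
\]
Summing over $\pi$ shows that whp RF returns an assignment. Part (a) follows from Step 2 and from \ref{f:fs}, since $\theta\ge p$.

For (b), we show that if there is a threat between $e=(i,i')$ and $f=(j,j')$, where $i,j\in A$, then one of $e,f$ clashes with the other. Every $(a,b)\in D$ satisfies $ab\le\operatorname{area}(D)$. So each view in $D$ contains a score at most $n^{-1/20}$. Up to symmetry there are three cases.
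\begin{itemize}
\item \emph{$i'$ swaps with $j'$.} The views lie in the labels of $\{i',j\}$ and $\{j',i\}$. Both pairs are marked, so $e$ clashes with $f$.
\item \emph{$i$ swaps with $j'$.} The view of $i$ marks $\{i,j\}$. The view of $j'$ marks $\{j',i'\}$ or $\{j',i\}$. So $f$ clashes with $e$.
\item \emph{$i$ swaps with $j$.} We may assume $a_{ji'}\le\alpha$, which marks $\{j,i'\}$. The view of $i$ marks $\{i,j'\}$ or $\{i,j\}$. So $e$ clashes with $f$.
\end{itemize}
Hence the output contains no threat. If both views of a swap lie in $D$, then both agents are in $A$ and both new roommate scores exceed $\alpha$. The sum of their room scores cannot decrease, because $\sigma$ is optimal.
\end{proof}

\subsection{2-Person Stability}
Two choices of $(\alpha,\theta)$ are enough for all distributions at once.

\begin{theorem}\label{thm:general}
There is a randomized polynomial-time algorithm, not depending on $F$, that whp finds a 2PS assignment of an $(F,\lambda)$-instance, for every distribution $F$ on $[0,\infty)$ and every $\lambda\ge1$.
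\end{theorem}
\begin{proof}
We first create scores. Sort all the numbers $h_i(j)$ and $v_i(r)/\lambda$ together in decreasing order, breaking ties uniformly at random. The resulting order of the entries is uniformly random. Draw equally many independent uniform numbers from $[0,1]$, and give the $k$th smallest to the $k$th entry as its score. The scores are then independent and uniform. Moreover, there is a nonincreasing function $Q$ on $[0,1]$, depending on the sample, with $h_i(j)=Q(a_{ij})$ and $v_i(r)=\lambda Q(b_{ir})$. Write $u(a,b)=Q(a)+\lambda Q(b)$.

Consider the points
\[
P_1=(p^{1/3},p^{1/3}),\qquad P_2=(p^{2/9},p^{5/9}),\qquad P_3=(p^{5/9},p^{2/9}).
\]
Let $D$ consist of the points of $[0,1]^2$ that are not coordinatewise at least any of $P_1,P_2,P_3$. If $(a,b)\in D$ and $a\ge b$, then $b<p^{1/3}$, and also $a<p^{2/9}$ or $b<p^{5/9}$. These points have area at most $2p^{5/9}$. By symmetry, $\operatorname{area}(D)\le4p^{5/9}\le n^{-0.55}$.

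Run RF with this $D$ twice, with $(\alpha,\theta)=P_1$ and with $(\alpha,\theta)=P_2$. The parameters do not depend on the sample, so whp Lemma~\ref{lem:RF} holds for both runs. We claim that one of the two outputs is then 2PS. The algorithm tests both.

Let $P\in\{P_1,P_2\}$ maximize $u$, and take the output for $P$. Since
\[
u(P_2)-u(P_3)=(\lambda-1)\bigl(Q(p^{5/9})-Q(p^{2/9})\bigr)\ge0,
\]
we have $u\le u(P)$ everywhere outside $D$. By Lemma~\ref{lem:RF}(a), every agent has utility at least $u(P)$. So both views of a blocking pair would lie in $D$. By Lemma~\ref{lem:RF}(b), neither agent would get a better roommate. Both would therefore get strictly better rooms, and both room scores would decrease. This contradicts Lemma~\ref{lem:RF}(b).
\end{proof}

For uniform instances, RF also handles transfers and smaller room weights.

\begin{lemma}\label{lem:large}
In a uniform instance with $\lambda\ge n^{-1/4}$, RF with suitable parameters whp returns an assignment that is 2PS with transfers and gives every agent utility $(1-o(1))(1+\lambda)$.
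\end{lemma}
\begin{proof}
Let $\alpha=\min\{(\lambda p)^{1/3},p^{2/9}\}$, $\theta=p/\alpha^2$, and $D=\{(a,b)\in[0,1]^2:a+\lambda b<4\lambda\theta\}$. If $\alpha=(\lambda p)^{1/3}$, then $\theta=(p/\lambda^2)^{1/3}=o(1)$ and
\[
\operatorname{area}(D)\le16\lambda\theta^2=16\lambda^{-1/3}p^{2/3}\le n^{-7/12+o(1)}.
\]
Otherwise $\theta=p^{5/9}$ and $\operatorname{area}(D)\le4\theta$. So \eqref{eq:param} holds in both cases, and Lemma~\ref{lem:RF}(a) gives the utility bound.

Since $\alpha\le\lambda\theta$, every loss is at most $2\lambda\theta$. A swap that decreases the total loss of its two agents thus has both views in $D$. By Lemma~\ref{lem:RF}(b) such a swap increases their total loss, a contradiction.
\end{proof}

\section{Partners First (PF)}\label{sec:PF}
We now consider uniform instances with $C/\sqrt n\le\lambda\le n^{-1/4}$. Here we choose roommates first. If two agents are tempted by each other's roommates, we try to give each a room that the other dislikes. At $\lambda=C/\sqrt n$ this works only when the temptation is of order $n^{-1/2}$, and some agents will have much larger losses than that. We therefore choose the roommates so that no large mutual temptation arises.

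\subsection{PF Algorithm}
Let $m=1000$, and let $K$ be the absolute constant of Lemma~\ref{lem:sparse} below.
\begin{enumerate}
\item \textbf{Picking.} Split $N$ into fixed halves. For $i,j$ in different halves, $i$ \emph{owns} the pair $\{i,j\}$ if $a_{ij}>a_{ji}$. Each agent $i$ picks the $m$ pairs she owns with the smallest scores $a_{ij}$, and $\ell_i$ is the largest of these scores. If she owns fewer than $m$ pairs, she picks them all and $\ell_i=1$. Let $\Gamma$ be the bipartite graph of picked pairs. Put $t_i=1+\sqrt n\,\ell_i$, and put $t_e=t_i$ for each edge $e$ of $\Gamma$ owned by $i$.
\item \textbf{Conflicts.} Two disjoint edges of $\Gamma$ form a \emph{conflict} if they can be written as $e=\{i,i'\}$ and $f=\{j,j'\}$ with
\begin{equation}\label{eq:conflict}
\max\{a_{ij'},a_{ji'}\}\le (t_e+t_f)/\sqrt n .
\end{equation}
Fix one such way for each conflict, and call $\{i,j'\}$ and $\{j,i'\}$ its \emph{links}. The conflict is \emph{local} if one of its links is an edge of $\Gamma$. Any other conflict is \emph{hard} if $t_e+t_f>K$, and \emph{soft} otherwise.
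\item \textbf{Pruning.} Delete both edges of every local conflict. Then form a multigraph on $N$ in which each hard conflict joins the owners of its two edges. Repeatedly take an agent of minimum degree, delete those of her picks that occur in the conflicts still incident to her, and remove her from the multigraph.
\item \textbf{Partners.} Find a perfect matching $M$ among the surviving edges of $\Gamma$.
\item \textbf{Rooms.} Room $r$ \emph{suits} $e\in M$ if $b_{ir}\le n^{-1/4}$ for both $i\in e$, and $b_{jr}\ge1/2$ for every agent $j$ whose edge of $M$ forms a conflict with $e$. Find a perfect matching between $M$ and $R$ in which every room suits its pair.
\end{enumerate}

Only soft conflicts survive Step 3. The next lemma, proved in Appendix~\ref{app:PF}, shows that conflicts of all three kinds are sparse.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $K$ such that whp the following hold.
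\begin{enumerate}[label=(\alph*)]
\item Every agent $i$ has $m$ picks, and $t_i\le\log n$.
\item Every agent is one of the four agents of at most $10$ local conflicts.
\item For every nonempty $S\subseteq N$, fewer than $44|S|$ hard conflicts have both owners in $S$.
\item Every edge of $\Gamma$ is in at most $\Delta=(\log n)/20$ soft conflicts.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:PF}
Whp the perfect matchings in Steps 4 and 5 exist.
\end{lemma}
\begin{proof}
Suppose the conclusions of Lemma~\ref{lem:sparse} hold. By (c), every agent removed in Step 3 has degree less than $88$ at that time. With (b), every agent loses at most $100$ of her picks. An obstruction $(S,T)$ of size $s$ in Step 4 therefore requires each agent of $S$ to have at least $900$ picks leading into $T$.

We bound the unconditional probability of this last event. The picks of agents in the same half are independent, and their distribution is invariant under permutations of the other half. Also $\binom{1000}{100}<2^{500}$ and $(s-1)/n\le1/2$. So the probability that such a pair $(S,T)$ exists is at most
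\[
2\sum_{1\le s\le(n+1)/2}\left[\Bigl(\frac{en}{s}\Bigr)^2\,2^{500}\Bigl(\frac{s-1}{n}\Bigr)^{900}\right]^s
\le2\sum_{s=1}^{n}\Bigl(2^{-390}\,\frac sn\Bigr)^s=o(1).
\]

Steps 1--4 use only roommate scores, on which we now condition. The conflict graph on $M$ has maximum degree at most $\Delta$. So a given room suits a given pair with probability at least $n^{-1/2}4^{-\Delta}\ge n^{-0.6}$. Every subset of $M$ contains a $1/(\Delta^2+1)$ fraction whose members are at pairwise distance at least three in the conflict graph. For these members $e$ and all rooms $r$, the events ``$r$ suits $e$'' involve disjoint sets of scores. A given obstruction of size $s$ in Step 5 thus has probability at most
\[
\exp\left(-\frac{s\,n^{0.4}}{2(\Delta^2+1)}\right).
\]
Multiplying by $2n^{2s}$ and summing over $s$ gives $o(1)$.
\end{proof}

\subsection{2-Person Stability}
Together, the two algorithms cover every room weight above the threshold.

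\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. In a uniform instance with $\lambda\ge C/\sqrt n$, whp the algorithm returns an assignment that is 2PS with transfers and gives every agent utility $(1-o(1))(1+\lambda)$.
\end{theorem}
\begin{proof}
Let $C=2K$. For $\lambda\ge n^{-1/4}$ use Lemma~\ref{lem:large}. Otherwise run PF, which succeeds whp by Lemma~\ref{lem:PF}. Both roommate scores on an edge $e\in M$ are at most $(t_e-1)/\sqrt n$. The room adds at most $\lambda n^{-1/4}\le n^{-1/2}$ to the loss. So each agent of $e$ has loss at most $t_e/\sqrt n\le\log n/\sqrt n$, which gives the utility bound.

Let $e=\{i,i'\}$ and $f=\{j,j'\}$ be distinct edges of $M$, and let $r$ be the room of $f$. Suppose that swapping $i$ and $j$ decreases their total loss. Then
\[
a_{ij'}+a_{ji'}+\lambda b_{ir}<(t_e+t_f)/\sqrt n .
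\]
So $e$ and $f$ form a conflict. It survived Step 3, so it is soft and $t_e+t_f\le K$. Since $r$ suits $f$, we have $b_{ir}\ge1/2$. Hence $\lambda<2K/\sqrt n$, a contradiction.
\end{proof}

By Proposition~\ref{prop:quality}, the same assignment is stable after arbitrary common qualities are added. So existence also holds in markets where agents largely agree on which rooms and roommates are good.

\section{Weak Room Valuations}\label{sec:lower}
We show that Theorem~\ref{thm:upper} is tight up to the constant. A plain first moment bound cannot do this, since the expected number of stable roommate matchings tends to $e^{1/2}$ even at $\lambda=0$~\cite{Pittel}. We use a weighted first moment instead. The weight discounts instances with unusually many pairs of agents who like each other.

\begin{theorem}\label{thm:lower}
Let the roommate values be independent and uniform on $[0,1]$, and let $c=1/1500$. With probability $1-e^{-\Omega(n)}$, for every choice of room values in $[0,c/\sqrt n]$, every assignment has more than $n/1000$ blocking pairs. In particular, this holds for uniform instances with $\lambda\le c/\sqrt n$.
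\end{theorem}
\begin{proof}
Put $\nu=2n$, $\gamma=1/1000$ and $\delta=\gamma/\sqrt\nu$, so that $\delta\ge c/\sqrt n$. Put $\zeta=1/100$ and $\kappa=1-\zeta$.

Fix a perfect matching $M$ of the agents, and write $i'$ for the partner of $i$. Let $x_i=a_{ii'}$, $y_i=\max\{x_i-\delta,0\}$ and $Y=\sum_iy_i$. Let $X_M$ count the pairs $\{i,j\}\notin M$ with $a_{ij'}<y_i$ and $a_{ji'}<y_j$. Each such pair blocks every assignment with roommates $M$, whatever the room values are.

Let $W$ count all pairs $\{i,j\}$ with $a_{ij},a_{ji}\le\nu^{-1/2}$. It is binomial with mean $n-1/2$, so $\Pr[W>1.01n]=e^{-\Omega(n)}$ by the Chernoff bound. We estimate $\E[\zeta^{X_M}(3/4)^W]$.

\smallskip\noindent\emph{One block.}
Condition on $x=(x_i)_{i\in N}$. The pairs outside $M$ split into $n(n-1)$ \emph{blocks} of the form $\{\{i,j'\},\{j,i'\}\}$, and the scores of different blocks are independent. The four scores of a block determine whether $\{i,j\}$ and $\{i',j'\}$ are counted by $X_M$. Let $I_1,I_2$ be the two indicators, and put $\phi=\zeta^{I_1+I_2}$. Then
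\[
\E\phi=(1-\kappa y_iy_j)(1-\kappa y_{i'}y_{j'})\in[\zeta^2,1].
\]
Let $J_1,J_2$ indicate that $\{i,j'\}$ and $\{j,i'\}$, respectively, are counted by $W$. We have $\phi=1$ whenever $a_{ji'}\ge y_j$ and $a_{i'j}\ge y_{i'}$, and this event is independent of $J_1$. So $\E[\phi J_1]\ge(1-y_j-y_{i'})/\nu$. Likewise $\E[\phi J_2]\ge(1-y_i-y_{j'})/\nu$. It follows that
\begin{align*}
\E\bigl[\phi\,(3/4)^{J_1+J_2}\bigr]
&\le\E\phi-\tfrac14\E[\phi(J_1+J_2)]+\nu^{-2}\\
&\le\E\phi\cdot\Bigl(1-\tfrac14\E[\phi(J_1+J_2)]+(\zeta\nu)^{-2}\Bigr)\\
&\le\exp\Bigl(-\kappa(y_iy_j+y_{i'}y_{j'})-\frac{2-y_i-y_j-y_{i'}-y_{j'}}{4\nu}+(\zeta\nu)^{-2}\Bigr).
\end{align*}

\smallskip\noindent\emph{All blocks.}
Each agent occurs in $\nu-2$ blocks, and
\[
\sum_{\{i,j\}\notin M}y_iy_j\ \ge\ Y^2/2-\sum_iy_i^2\ \ge\ Y^2/2-Y .
\]
The logarithm of the product over all blocks is therefore at most
\[
-\kappa(Y^2/2-Y)-n/4+Y/4+O(1)\ \le\ -\kappa(Y-2)^2/2-n/4+O(1).
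\]
We have $(Y-2)^2/2\ge\sqrt\nu\,(Y-2)-n$ and $\sqrt\nu\,Y\ge\sqrt\nu\sum_ix_i-2\gamma n$. So the logarithm is at most
\[
-\kappa\sqrt\nu\sum_ix_i+\bigl(\tfrac34+2\gamma\bigr)n+O(\sqrt n),
\]
uniformly in $x$.

\smallskip\noindent\emph{The matched pairs.}
We integrate over $x$, including the factor $3/4$ for each pair of $M$ counted by $W$. Each pair of $M$ contributes at most
\[
\int_0^\infty\!\!\int_0^\infty e^{-\kappa\sqrt\nu(z+z')}\Bigl(1-\tfrac14\mathbf 1[z,z'\le\nu^{-1/2}]\Bigr)\,dz\,dz'
=\frac{\rho}{\nu},\qquad \rho=\frac{1-\frac14(1-e^{-\kappa})^2}{\kappa^2}.
\]
There are $(2n-1)!!=O((\nu/e)^n)$ matchings. Hence
\[
\sum_M\E\bigl[\zeta^{X_M}(3/4)^W\bigr]\le\exp\Bigl(\bigl(\log\rho-\tfrac14+2\gamma\bigr)n+O(\sqrt n)\Bigr).
\]
By Markov's inequality, the probability that $W\le1.01n$ and some $M$ has $X_M\le\gamma n$ is at most
\[
\exp\Bigl(\bigl(\log\rho-\tfrac14+1.01\log\tfrac43+\gamma(2+\log100)\bigr)n+O(\sqrt n)\Bigr).
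\]
Here $\log\rho<-0.083$, $1.01\log\frac43<0.291$ and $\gamma(2+\log100)<0.007$. The coefficient of $n$ is thus below $-0.03$, which proves the theorem.
\end{proof}

\section{Pareto Optimality}\label{sec:PO}
A Pareto improvement of a 2PS assignment need not be 2PS, because it creates new positions for others to envy. We prevent this by finding in advance all agents who could ever block, and treating them especially well. Throughout this section the instance is uniform and $\lambda>0$ is fixed. Let
\[
\tau=\frac{(\log n)^5}{\sqrt n},\qquad \tau'=\frac{1}{(\log n)^3\sqrt n},\qquad\text{so that }\tau\tau'=p.
\]
A position is \emph{good} for an agent if her loss in it is at most $(1+\lambda)\tau$, and \emph{excellent} if her loss is at most $(1+\lambda)\tau'$.

A \emph{pattern} consists of disjoint triples $(i,i',r)$ and $(j,j',r')$ in which all four agents have good positions, and in which $i$ and $j$ would also have good positions after swapping. Its \emph{support} is the set of its four agents and two rooms. The pattern is \emph{excellent} if the positions of $i$ and $j$ are excellent both before and after the swap.

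\begin{lemma}\label{lem:pattern}
Whp there are at most $\sqrt n$ patterns, none is excellent, and distinct supports are disjoint.
\end{lemma}
\begin{proof}
A pattern requires the twelve scores
\[
a_{ii'},\ a_{i'i},\ b_{ir},\ b_{i'r},\quad a_{jj'},\ a_{j'j},\ b_{jr'},\ b_{j'r'},\quad a_{ij'},\ b_{ir'},\ a_{ji'},\ b_{jr}
\]
to be $O(\tau)$. So the expected number of patterns is $O(n^6\tau^{12})=O((\log n)^{60})$. The expected number of excellent patterns is $O(n^6\tau^4\tau'^8)=O((\log n)^{-4})$.

From the list, any $1,2,3,4,5$ elements of a support contain both indices of at most $0,2,4,6,9$ of the twelve scores, respectively. Two patterns whose supports share exactly $k$ elements, with $1\le k\le5$, therefore share at most $2k-1$ scores. The expected number of such pairs is $O(n^{12-k}\tau^{25-2k})=n^{-1/2+o(1)}$. Markov's inequality gives all three claims.
\end{proof}

\paragraph{Protection Algorithm}
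\begin{enumerate}
\item \textbf{Protected agents.} List all patterns, and let $Z$ be the set of agents in their supports. Stop if $|Z|>n$. Otherwise extend $Z$ to a set $A$ of $n$ agents by adding the lowest-numbered other agents.
\item \textbf{Partners.} Join $i\in A$ to $j\notin A$ if $a_{ij}\le\tau'$ and $a_{ji}\le\tau$. Find a perfect matching $M$ of this graph by a fixed deterministic algorithm.
\item \textbf{Rooms.} Join $(i,j)\in M$, where $i\in A$, to room $r$ if $b_{ir}\le\tau'$ and $b_{jr}\le\tau$. Return the assignment $\mu$ given by a perfect matching of this graph.
\end{enumerate}

\begin{theorem}\label{thm:PO}
Fix $\lambda>0$. In a uniform instance, whp the Protection Algorithm returns in polynomial time an assignment $\mu$ such that every assignment in which no agent is worse off than in $\mu$ is 2PS. In particular, whp some assignment is both 2PS and PO.
\end{theorem}
\begin{proof}
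Let $\mathcal G$ be the event in Lemma~\ref{lem:pattern}. On $\mathcal G$, Step 1 succeeds. In Steps 2 and 3 we must account for the dependence of $Z$ on the scores.

Fix a set $S$ of $s$ agents or of $s$ rooms, and condition on all scores with no index in $S$. This determines the supports disjoint from $S$. On $\mathcal G$, at most $s$ supports meet $S$, and they add at most $4s$ agents to $Z$. So on $\mathcal G$, the set $Z$ is one of at most $(2n+1)^{4s}$ \emph{candidates}, each of size at most $n$, determined by the conditioning.

Suppose $S$ is a set of agents. Each candidate determines the two sides in Step 2. For a candidate that puts $S$ on one side, and for a fixed $T$, the pair $(S,T)$ is an obstruction with conditional probability at most $e^{-psn/2}$. This is because the edges at $S$ depend only on scores not yet revealed.

Suppose $S$ is a set of rooms. All roommate scores have been revealed, so each candidate for which Step 2 succeeds determines $M$. The same bound then holds for an obstruction $(S,T)$ in Step 3.

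The remaining obstructions in Step 3 consist of $s$ pairs of $M$ and $s-1$ rooms. For these we take a union bound over all choices of $s$ disjoint ordered pairs of agents, without conditioning. Each choice again has probability at most $e^{-psn/2}$. Altogether, the probability that $\mathcal G$ holds and the algorithm fails is at most
\[
\sum_{s\ge1}n^{O(s)}e^{-s(\log n)^2/2}=o(1).
\]

Now assume that $\mathcal G$ holds and $\mu$ is returned. Let $\mu'$ be an assignment in which nobody is worse off than in $\mu$. In $\mu'$ all positions are good, and those of agents in $A$ are excellent. If $i$ and $j$ block $\mu'$, their triples form a pattern, so $i,j\in Z\subseteq A$. Their positions are then excellent, and so are the better positions they reach by swapping. The pattern is thus excellent, contradicting $\mathcal G$.

Finally, among all such $\mu'$, one with the largest sum of utilities is PO.
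\end{proof}

\section{Conclusion}
Although 2PS is intractable in the worst case, it is attainable in polynomial time with high probability whenever all values are i.i.d. In the uniform model this is due to the rooms: a room weight of order $n^{-1/2}$ is necessary and sufficient, up to a constant factor. For fixed positive room weight in that model, stability is also compatible with Pareto optimality.

Our bounds are asymptotic, and the constant $C$ is very large. It would be interesting to know whether the transition occurs at a single value of $\lambda\sqrt n$, and whether an assignment that is both 2PS and PO can be found in polynomial time with high probability. Leng and Roy~\cite{LR} show that 2PS conflicts with strategy-proofness in the worst case. We do not know whether a strategy-proof mechanism can be 2PS with high probability.

\appendix
\section{Omitted Proof for RF}\label{app:RF}
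\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Let $k=100$ and $z=6k^2$. We first show that whp every vertex loses fewer than $z$ edges.

Suppose $u$ loses $z$ edges $e_l=\{u,u_l\}$, where $e_l$ clashes with the edge $f_l$. No $f_l$ contains $u$ or $u_l$. The vertices $u_1,\dots,u_z$ lie on one side, so each $f_l$ contains at most one of them. Draw an arc from $l$ to $l'$ when $u_{l'}\in f_l$. This digraph has out-degree at most one, so its underlying graph is $3$-colorable. We may therefore keep $2k^2$ indices such that no kept $f_l$ contains a kept $u_{l'}$.

\smallskip\noindent\emph{Case 1: some $k$ of the kept $f_l$ are pairwise disjoint.}
For these indices, the events that $e_l$ is an edge, that $f_l$ is an edge, and that $e_l$ clashes with $f_l$ depend on pairwise disjoint sets of labels. The expected number of such configurations is at most
\[
2n\,\bigl(np\cdot n^2p\cdot4n^{-1.1}\bigr)^k=n^{-9+o(1)}.
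\]

\smallskip\noindent\emph{Case 2: there are no such $k$ edges.}
A maximal disjoint subfamily covers fewer than $2k$ vertices and meets every kept $f_l$. So some vertex $w$ lies in $f_l$ for $k$ of the kept indices. For each of them choose $y_l\in f_l$ such that $\{u_l,y_l\}$ is marked. Let $d\le k$ be the number of distinct vertices $y_l$ other than $w$. Each of these is joined to $w$ by an edge. The $k$ edges at $u$, the $d$ edges at $w$ and the $k$ marked pairs are all different pairs. There are $O(1)$ ways to specify the coincidences among $w$ and the $y_l$. For each way, the expected number of configurations is at most
\[
(2n)^2(np)^{k+d}\bigl(4n^{-1/20}\bigr)^k=n^{-3+o(1)}.
\]

So whp every vertex loses fewer than $z$ edges. If the remaining graph then has an obstruction $(S,T)$ of size $s$, the original graph has at most $zs$ edges from $S$ to vertices outside $T$. By \ref{f:bin}, the probability that such a pair $(S,T)$ exists is at most
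\[
\sum_{s\ge1}2n^{2s}\,2^{zs}\,e^{-s(\log n)^2/4}=o(1).\qedhere
\]
\end{proof}

\section{Omitted Proof for PF}\label{app:PF}
\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
\emph{The picks.}
Let $0\le t<\sqrt n$. For $j$ in the other half, agent $i$ owns $\{i,j\}$ and has $a_{ij}\le t/\sqrt n$ with probability $t^2/(2n)$. By \ref{f:bin},
\[
\Pr[\sqrt n\,\ell_i>t]\le2^me^{-t^2/4}.
\]
This bound is trivial for $t\ge\sqrt n$. It proves (a), and it shows that each moment of $t_i$ is bounded independently of $n$. The $t_i$ within one half are independent. By Chebyshev's inequality, whp
\begin{equation}\label{eq:moment}
\sum_{i\in N}t_i^{12}\le C_0n
\end{equation}
for an absolute constant $C_0$. We take $K=256m^2\sqrt{C_0}$.

Given (a), both scores on every edge of $\Gamma$ are at most $\log n/\sqrt n$. So $\Gamma$ is contained in a random bipartite graph with edge probability $p$. Whp that graph has maximum degree at most $2(\log n)^2$. Whp it also has no subgraph with $k\le13$ vertices and $k+1$ edges, since the expected number is $O(n^kp^{k+1})=o(1)$.

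By a \emph{ball} we mean the subgraph of $\Gamma$ induced by the agents within distance three of some agent. A ball with two cycles has two edges outside its breadth-first search tree. These edges, with the tree paths to their ends, form an excluded subgraph. So whp every ball has $n^{o(1)}$ vertices and at most one cycle.

\smallskip\noindent\emph{Conditioning.}
From now on we condition on the picks and on both scores of every picked pair, and we assume the properties above. The only information about an unpicked pair $\{i,j\}$ across the halves is that neither $a_{ji}<a_{ij}\le\ell_i$ nor $a_{ij}<a_{ji}\le\ell_j$ holds. There is no information about pairs within a half. So the pairs outside $\Gamma$ remain independent, and each has joint score density at most $2$.

Call a pair outside $\Gamma$ \emph{close} if one of its two scores is at most $2\log n/\sqrt n$. Every link outside $\Gamma$ is close. Whp the union of any two balls contains at most four close pairs. Indeed, the probability that some such union contains five is at most $n^{2+o(1)}(8\log n/\sqrt n)^5=o(1)$. We draw two consequences from this event.

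\smallskip\noindent\emph{Local conflicts.}
The four agents of a local conflict lie on a path of length three in $\Gamma$. So a local conflict involving $u$ lies in the ball around $u$. If both its links are in $\Gamma$, it consists of opposite edges of a $4$-cycle, which allows at most two conflicts. Otherwise one link is a close pair, and the conflict consists of the end edges of a path of length three joining that pair. The ball contains at most four close pairs. It has at most one cycle, so each pair is joined by at most two paths. The total is at most $10$, which proves (b).

\smallskip\noindent\emph{Shared links.}
Suppose $\{u,w\}$ is a link of a non-local conflict. The other link is one of at most three other close pairs in the union of the balls around $u$ and $w$. Two links determine at most two conflicts. So each pair is a link of at most six non-local conflicts, and each non-local conflict shares a link with at most ten others. Consequently,
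\begin{equation}\label{eq:disjoint}
\text{among any $q$ non-local conflicts there are at least $q/11$ of which no two share a link.}
\end{equation}

A \emph{potential conflict} is a choice of disjoint edges $e=\{i,i'\}$ and $f=\{j,j'\}$ of $\Gamma$, with distinguished ends $i$ and $j$, such that $\{i,j'\}$ and $\{j,i'\}$ lie outside $\Gamma$. Two edges give at most four potential conflicts. Each satisfies \eqref{eq:conflict} with probability at most $4(t_e+t_f)^2/n$. Potential conflicts of which no two share a link are independent. So if a family has total probability $\Lambda$, the probability that $q$ of its members occur with no shared link is at most $\Lambda^q/q!$.

\smallskip\noindent\emph{Hard conflicts.}
Fix a set $S$ of $s$ agents. If $t_u+t_w>K$, then
\[
(t_u+t_w)^2\le(t_u+t_w)^3/K\le8t_u^3t_w^3/K,
\]
because $t_u,t_w\ge1$. By H\"older's inequality and \eqref{eq:moment}, the potential hard conflicts with both owners in $S$ have total probability
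\[
\Lambda\le\frac{64m^2}{Kn}\Bigl(\sum_{u\in S}t_u^3\Bigr)^2\le\frac{64m^2}{Kn}\,s^{3/2}(C_0n)^{1/2}=\frac s4\sqrt{\frac sn}.
\]
By \eqref{eq:disjoint}, if (c) fails for $S$, then $4s$ of them occur with no shared link. The probability that this happens for some $S$ is at most
\[
\sum_{s=1}^{2n}\Bigl(\frac{2en}{s}\Bigr)^s\Bigl(\frac{e}{16}\sqrt{\frac sn}\Bigr)^{4s}\le\sum_{s=1}^{2n}\Bigl(\frac{s}{40n}\Bigr)^s=o(1).
\]

\smallskip\noindent\emph{Soft conflicts.}
The graph $\Gamma$ has $2mn$ edges. So the potential soft conflicts containing a fixed edge have total probability at most $32mK^2$. If (d) fails at this edge, then by \eqref{eq:disjoint} at least $q=\lceil\Delta/11\rceil$ of them occur with no shared link. This has probability at most $(32mK^2)^q/q!=n^{-\omega(1)}$. A union bound over the edges proves (d).
\end{proof}

\end{document}
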